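# TERMINATION AND MINIMIZATION PROPERTIES OF THREE-TERM CONJUGATE KRYLOV SUBSPACE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss introduced conjugate Krylov subspace (CKS) methods to combine three-term recurrences with a minimization property for nonsymmetric systems, by means of matrices $Z_k$ that are updated in every step. We ask which linear system these recurrences actually solve. In exact arithmetic, without restarts or smoothing, and up to breakdown, the iterates do not depend on the choice of the updates. The iteration conserves a vector $g$. Under a coprimality condition on the start, its residual polynomials are the biconjugate gradient (BCG) polynomials of $A-r_0g^T$.

A theorem of Faber–Manteuffel type follows. If the method starts with $m$ steps in a fixed inner product, then for almost every initial residual it never reaches the solution, unless $A$ is self-adjoint in that inner product or has a minimal polynomial of degree at most $m$. If the positivity needed for the minimization property holds in every step, the residual polynomials have at most $m-1$ pairs of nonreal zeros. We also give well-conditioned, almost symmetric systems on which the residuals grow exponentially while BCG converges.

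**Key words.** conjugate gradients, Krylov methods, short recurrences, finite termination.

**AMS subject classifications.** 65F10, 15A63.

## 1. Introduction.

We consider the linear system
$$Ax=b \tag{1.1}$$
with a real nonsingular matrix $A$ of order $n$. A fixed right preconditioner may be absorbed in $A$. Exact arithmetic is assumed throughout.

The following notation is used. The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$. A matrix is positive real if its symmetric part is positive definite. We put $K_k(B,y)=\operatorname{span}(y,\dots,B^{k-1}y)$, and call the largest dimension of these spaces the grade of $y$ for $B$. Residuals are written $r_k=Ax_k-b=p_k(A)r_0$ with $p_k(0)=1$. Finally, $d$ is the grade of $r_0$ for $A$, $\mathcal K_k=K_k(A,r_0)$, and $\mathcal K=\mathcal K_d$.

An exact generalized conjugate gradient (cg) method is defined by $x_k\in x_0+\mathcal K_k$ and $Z^Tr_k\perp\mathcal K_k$, with a fixed nonsingular matrix $Z$. It has a three-term recurrence if
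$$A^TZ=ZA, \tag{1.2}$$
see Jea and Young [9]. For symmetric positive definite $Z$, Faber and Manteuffel [6] show that short recurrences exist only for a narrow class of matrices. BCG [7, 10] has a short recurrence for general matrices, but minimizes no prescribed norm. Barth and Manteuffel [1] and Eiermann and Ernst [4] interpret such methods through inner products that depend on $r_0$. Greenbaum [8] shows that any three-term recurrence is a Lanczos recurrence for about its first $n/2$ steps.

Weiss [13] takes another route. He lets $Z_k$ depend on the step and replaces (1.2) by three local conditions, which a rank-three update can satisfy. He obtains a three-term recurrence, and a quasi-minimization property in the whole Krylov space whenever $Z_kA^{-1}$ is positive real. The choice of the update vectors and the properties of $Z_k$ are left open.

Finite termination is not examined in [13], and it appears to be automatic, since $Z_n^Tr_n=0$. But the updates do not guarantee that $Z_n$ is nonsingular. We therefore ask which system the recurrence really solves. The answers are as follows.

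- The update vectors have no influence on the iterates, apart from breakdown (section 2).
- The coefficients belong to a rank-one modification $A-r_0g^T$ of the system matrix (section 3).
- For a symmetric positive definite starting matrix $Z$, the method almost never terminates, unless (1.2) holds or the minimal polynomial of $A$ has low degree (section 4).
- Every step with positive real $Z_kA^{-1}$ limits the number of nonreal zeros of $p_k$. Moreover, the norms must degenerate if GMRES converges and the Krylov spaces approach an eigenvector on which $g$ acts nontrivially (section 5).
- An arbitrarily small nonsymmetric perturbation can cause exponential divergence (section 6).

The first statement is elementary and resembles Dixon's theorem on quasi-Newton updates [3]. Casorati determinants and Bezoutians are classical tools, and restriction to invariant subspaces is familiar from proofs of the Faber–Manteuffel theorem [5, 6]. We know of no earlier source for the conserved vector of CKS methods or for its consequences.

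## 2. The Dual Recurrence.

We begin with the methods of [13, theorem 6], allowing a starting phase of any length.

**DEFINITION 1.** *Let $m\ge1$ and let $Z$ be nonsingular. For $k\le m$ put $Z_k=Z$ and let $x_k$ be an exact generalized cg iterate, where $\deg p_k=k$ and $r_{m-1}^TZr_{m-1}\ne0$ are required. For $k>m$ choose any real matrix $Z_k$ with*
$$Z_k^Tr_{k-1}=Z_{k-1}^Tr_{k-1},\qquad Z_k^Tr_{k-2}=Z_{k-1}^Tr_{k-2},\qquad Z_k^TAr_{k-1}=A^TZ_{k-1}^Tr_{k-1}, \tag{2.1}$$
*and calculate*
$$\alpha_{2,k}=-\frac{r_{k-2}^TZ_k^TAr_{k-1}}{r_{k-2}^TZ_kr_{k-2}},\qquad 
\alpha_{1,k}=-\frac{r_{k-1}^TZ_k^TAr_{k-1}+\alpha_{2,k}\,r_{k-2}^TZ_kr_{k-1}}{r_{k-1}^TZ_kr_{k-1}},$$
$$\phi_k=\frac1{\alpha_{1,k}+\alpha_{2,k}},\qquad x_k=\phi_k(r_{k-1}+\alpha_{1,k}x_{k-1}+\alpha_{2,k}x_{k-2}).$$
*This is called a three-term CKS method. Step $k$ is reached if all quantities up to $x_k$ exist.*

The realization in [13] has $Z=I$ and imposes (2.1) from $k=3$ on, so that $m=2$. We do not require $Z_k$ to be nonsingular for $k>m$. All statements concern steps that are reached.

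With $\beta_k=-\phi_k\alpha_{2,k}$ the recurrence reads
$$p_k=\phi_kz\,p_{k-1}+(1+\beta_k)p_{k-1}-\beta_kp_{k-2}. \tag{2.2}$$
In particular $\deg p_k=k$. We introduce
$$w_k=Z_k^Tr_k,\qquad \delta_k=w_k^Tr_k\qquad(k\ge m-1).$$
The first theorem eliminates the matrices $Z_k$.

**THEOREM 2.** *For $k\ge m$ we have $Z_k^Tr_{k-1}=w_{k-1}$, $\delta_{k-1}\neq0$ and $w_k\perp\mathcal K_k$. For $k>m$,*
$$w_k=\phi_kA^Tw_{k-1}+(1+\beta_k)w_{k-1}-\beta_kw_{k-2}, \tag{2.3}$$
*and $\alpha_{1,k},\alpha_{2,k}$ are the unique numbers for which*
$$A^Tw_{k-1}+\alpha_{1,k}w_{k-1}+\alpha_{2,k}w_{k-2}\perp\mathcal K_k. \tag{2.4}$$
*Hence $x_k$, $r_k$ and $w_k$ do not depend on which solutions of (2.1) are chosen.*

*Proof.* For $k=m$ the assertions hold by definition, and also $w_{m-1}\perp\mathcal K_{m-1}$. Let $k>m$. By induction, (2.1) states that $Z_k^T$ maps $r_{k-1},r_{k-2},Ar_{k-1}$ to $w_{k-1},w_{k-2},A^Tw_{k-1}$. Applying $Z_k^T$ to the recurrence for $r_k$ gives (2.3). The denominators of $\alpha_{2,k}$ and $\alpha_{1,k}$ are $\delta_{k-2}$ and $\delta_{k-1}$, which are therefore nonzero.

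Each of the three terms in (2.4) is orthogonal to $\mathcal K_{k-2}$. Orthogonality of their sum to $r_{k-2}$ and $r_{k-1}$ means
$$w_{k-1}^TAr_{k-2}+\alpha_{2,k}\delta_{k-2}=0,\qquad w_{k-1}^TAr_{k-1}+\alpha_{1,k}\delta_{k-1}+\alpha_{2,k}w_{k-2}^Tr_{k-1}=0.$$
These are exactly the formulas of definition 1. □

Thus no choice of update vectors can improve the CKS sequence. Algorithm I of [13] also passes $Z_kr_k$ to a smoothing procedure, and this vector does depend on the updates. In exact arithmetic, the sensitivity reported there can arise only from that smoothing and from the restarts.

Conversely, definition 1 places essentially no restriction on a three-term recurrence.

**THEOREM 3.** *Let $d=n\ge2$. Let $p_0=1$, $p_1=1+\phi_1z$, and let $p_2,\dots,p_n$ satisfy (2.2), with arbitrary nonzero $\phi_k$ and $\beta_k$. Then a three-term CKS method with $m=1$ and constant $Z_k=Z$ has the residual polynomials $p_0,\dots,p_{n-1}$.*

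*Proof.* Put $r_j=p_j(A)r_0$. Take $w_n=0$ and $0\ne w_{n-1}\perp\mathcal K_{n-1}$, and run (2.3) backward. By induction $w_{k-2}\perp\mathcal K_{k-2}$ and
$$\beta_kw_{k-2}^Tr_{k-2}=\phi_kw_{k-1}^TAr_{k-2}\ne0.$$
So $Z^Tr_j=w_j$ for $0\le j<n$ defines a nonsingular matrix. Comparing (2.2) with (2.3) gives (2.1) for $2\le k<n$. The coefficients are identified by (2.4). □

## 3. A Conserved Vector.

For $k\ge m$ let $c_k$ be the leading coefficient of $p_k$, and put
$$\theta_k=w_{k-1}^T(x_k-x_{k-1})=c_k\,w_{k-1}^TA^{k-1}r_0. \tag{3.1}$$
The second form follows from $w_{k-1}\perp\mathcal K_{k-1}$, and it shows that $\theta_k\ne0$. Since $w_k\perp x_k-x_{k-1}$, theorem 2 also gives
$$\theta_k=-(r_k-r_{k-1})^TZ_kA^{-1}(r_k-r_{k-1}). \tag{3.2}$$
The rest of the analysis is built on the following lemma.

**LEMMA 4.** *For $k>m$ we have $\theta_k=\phi_k\delta_{k-1}=\beta_k\theta_{k-1}$. The vector*
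$$g=\theta_k^{-1}\left(p_k(A^T)w_{k-1}-p_{k-1}(A^T)w_k\right) \tag{3.3}$$
*is the same for all $k\ge m$. For every polynomial $q$,*
$$\theta_k\,g^Tq(A)r_0=w_{k-1}^Tq(A)r_k-w_k^Tq(A)r_{k-1}. \tag{3.4}$$

*Proof.* We have $x_k-x_{k-1}\in\phi_kr_{k-1}+\mathcal K_{k-1}$, so $\theta_k=\phi_k\delta_{k-1}$. Multiplying (2.3) by $x_{k-1}-x_{k-2}\in\mathcal K_{k-1}$ gives $0=\phi_k\delta_{k-1}-\beta_k\theta_{k-1}$.

Now insert (2.2) and (2.3) into the bracket in (3.3). The terms containing $p_{k-1}(A^T)w_{k-1}$ cancel, and what remains is $\beta_k$ times the bracket for $k-1$. Hence $g$ is constant. Multiplication by $q(A)r_0$ yields (3.4). □

The vector $g$ is thus fixed by the starting phase. It identifies the system that is being solved.

**THEOREM 5.** *Let $\tilde A=A-r_0g^T$.*

*(a) Suppose that $p_{m-1}$ and $p_m$ are coprime, as is always the case for $m=1$. Then there is a vector $\hat w$ such that*
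$$p_k(\tilde A)r_0\perp K_k(\tilde A^T,\hat w)\qquad(k\ge m).$$
*That is, $p_k$ satisfies the defining condition of BCG for the matrix $\tilde A$.*

*(b) No step beyond $d$ is reached, and $r_k\ne0$ for $k<d$. If step $d$ is reached, then $p_d(\tilde A)r_0=0$, whereas $r_d=0$ if and only if $g\perp\mathcal K$.*

*Proof.* By induction $\tilde A^jr_0-A^jr_0\in\mathcal K_j$, so $A$ and $\tilde A$ generate the same Krylov spaces from $r_0$. If $w\perp\mathcal K_j$, then
$$(\tilde A^T)^iw=(A^T)^iw\quad(i\le j),\qquad (\tilde A^T)^{j+1}w=(A^T)^{j+1}w-(w^TA^jr_0)\,g .$$
Together with (3.1) and (3.3) this gives
$$p_k(\tilde A^T)w_{k-1}=p_{k-1}(\tilde A^T)w_k\qquad(k\ge m). \tag{3.5}$$

(a) Choose polynomials $s,t$ with $sp_m-tp_{m-1}=1$, and put $\hat w=s(\tilde A^T)w_m-t(\tilde A^T)w_{m-1}$. By (3.5), $w_k=p_k(\tilde A^T)\hat w$ for $k=m-1$ and $k=m$. For $k>m$ we have $A^Tw_{k-1}=\tilde A^Tw_{k-1}$, so (2.2) and (2.3) extend this identity to all $k$. Therefore $\hat w^T\tilde A^jp_k(\tilde A)r_0=w_k^T\tilde A^jr_0=0$ for $j<k$.

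(b) Step $k$ requires $\delta_{k-1}\ne0$, hence $r_{k-1}\notin\mathcal K_{k-1}$ and $k\le d$. For $k<d$ we have $r_k\ne0$ because $\deg p_k=k$.

Suppose that step $d$ is reached, and let $B$ be $A$ or $\tilde A$. If $0\ne y\in\mathcal K$, then some $B^jy$ lies in $\mathcal K_d\setminus\mathcal K_{d-1}$, and so $w_{d-1}^TB^jy\ne0$. The space $\mathcal K$ is invariant under both matrices and orthogonal to $w_d$. Thus (3.5) and (3.4) give, for all $j\ge0$,
$$w_{d-1}^T\tilde A^jp_d(\tilde A)r_0=0,\qquad w_{d-1}^TA^jr_d=\theta_d\,g^TA^jr_0 .$$
Both remaining assertions follow. □

Theorems 3 and 5 supplement Greenbaum's result [8]. For $d=n$, every three-term recurrence with nonzero $\phi_k,\beta_k$ has BCG polynomials through step $n-1$, once a rank-one change of the matrix is allowed.

Suppose that $d=n$ and that step $n$ is reached. Then $Z_n^Tr_n=w_n=0$. Hence, if $g\ne0$, *every* admissible $Z_n$ is singular. Moreover $p_n$ is the normalized characteristic polynomial of $\tilde A$,
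$$p_n(z)=\frac{\det(zI-A)}{\det(-A)}\;\frac{1+g^T(zI-A)^{-1}r_0}{1-g^TA^{-1}r_0}.$$
For a simple eigenvalue $\lambda$ of $A$ with spectral projector $E$, the component $Er_0$ of the residual is therefore multiplied by
$$p_n(\lambda)=-\frac{g^TEr_0}{\lambda\,(1-g^TA^{-1}r_0)}\prod_{\lambda_j\ne\lambda}\Big(1-\frac{\lambda}{\lambda_j}\Big). \tag{3.6}$$
The product is exponentially large in $n$ when $\lambda$ lies far outside the rest of the spectrum.

## 4. Finite Termination.

We now determine when $g\perp\mathcal K$ can hold. For a vector $u$ of grade at least $m$, and for $j\le m$, let $\pi_j$ be the monic polynomial of degree $j$ with
$$y_j=\pi_j(A)u\perp K_j(A,u).$$
The coefficients of $\pi_j$ are rational functions of $u$, continuous on the set of such $u$. The next lemma shows that symmetry can be detected from a single pair of these Arnoldi vectors.

**LEMMA 6.** *Let the minimal polynomial of the real matrix $A$ have degree greater than $m$. If*
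$$y_{m-1}^Tq(A)y_m=y_m^Tq(A)y_{m-1} \tag{4.1}$$
*for all $u$ of grade at least $m$ and all polynomials $q$, then $A$ is symmetric.*

*Proof.* We use two observations.

(i) If $u^TB^2u=\|Bu\|^2$ for a dense set of $u$, then $\operatorname{tr}B^2=\operatorname{tr}B^TB$. Thus $B-B^T$ has Frobenius norm zero, and $B$ is symmetric.

(ii) Let $B$ have order $s$ and let $y$ have grade $s$ for $B^T$. Choose $0\ne u\perp K_{s-1}(B^T,y)$. The matrix $(y^TB^{i+j}u)_{0\le i,j<s}$ is anti-triangular and nonsingular. Hence $u$ has grade $s$ for $B$, and $y$ is a multiple of the corresponding $y_{s-1}$. For nonderogatory $B$ these vectors $y$ are dense.

Condition (4.1) passes to the restriction of $A$ to any invariant subspace. It suffices to prove the lemma for nonderogatory matrices. Indeed, $A$ is then self-adjoint on the Krylov space of every vector of maximal grade, and (i) applies.

So let $A$ be nonderogatory and nonsymmetric, with $n>m$. There is an invariant plane $V$ on which $A$ is not self-adjoint. If $A$ has a nonreal eigenvalue, take the real plane of a conjugate pair. Otherwise take the span of a Jordan chain of length two or of two nonorthogonal eigenvectors. By the real Schur form of the map induced on $\mathbb R^n/V$, the plane lies in an invariant subspace of dimension $m+1$, unless $m$ is even and $A$ has no real eigenvalue.

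*Case 1: such a subspace exists.* Restricting to it, we may assume $n=m+1$. By (ii), a dense set of unit vectors $y$ occur as multiples of $y_m$. The vector $v=A^Ty-(y^TAy)y$ is orthogonal to $y$ and to $K_{m-1}(A,u)$, so it is a multiple of $y_{m-1}$. For $q(z)=z$, (4.1) gives $v^T(A-A^T)y=0$, that is, $y^TA^2y=\|A^Ty\|^2$. By (i) the matrix $A^T$ is symmetric, a contradiction.

*Case 2: $m$ is even and $A$ has no real eigenvalue.* For $u$ of grade $n$, (4.1) is equivalent to
$$\pi_m(A^T)\,y_{m-1}=\pi_{m-1}(A^T)\,y_m. \tag{4.2}$$
By continuity (4.2) holds for all $u$ of grade at least $m$. Let $\lambda$ be an eigenvalue with minimal $|\operatorname{Im}\lambda|$. Choose an invariant subspace $U$ of dimension $m$ such that $A_1=A|_U$ has the eigenvalue $\lambda$, and let $\chi$ be the characteristic polynomial of $A_1$.

For $u\in U$ of grade $m$ we have $\pi_m=\chi$ and $y_m=0$. Hence $\chi(A^T)y_{m-1}=0$, and (ii) gives $U\subset\ker\chi(A^T)$. This kernel has dimension $m$, because $A$ is nonderogatory. Thus $U$ is invariant under $A^T$, and $A=A_1\oplus A_2$ on $U\oplus U^\perp$. The two blocks have no common eigenvalue.

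Apply (4.2) to $u+tv$ with $v\in U^\perp$. Take the component in $U^\perp$, divide by $t$ and let $t\to0$. With the polynomial $\pi_{m-1}$ of $u$ we obtain
$$\chi(A_2^T)\,\pi_{m-1}(A_2)=\pi_{m-1}(A_2^T)\,\chi(A_2).$$
Let $A_2\xi=\mu\xi$ with $\xi\ne0$. Multiplying by $\bar\xi^T$ on the left and by $\xi$ on the right shows that $\pi_{m-1}(\mu)/\chi(\mu)$ is real.

Cramer's rule for the Hessenberg form of $A_1$ gives
$$\frac{\pi_{m-1}(\mu)}{\chi(\mu)}=y^T(\mu I-A_1)^{-1}y,\qquad y=\frac{y_{m-1}}{\|y_{m-1}\|}.$$
Taking imaginary parts, we find $y^TM^{-1}y=0$ for the real matrix $M=(\mu I-A_1)(\bar\mu I-A_1)$. By (ii) this holds for all $y\in U$, so $M$ is skew-symmetric. Its eigenvalue $(\mu-\lambda)(\bar\mu-\lambda)$ therefore has real part zero:
$$(\operatorname{Re}\lambda-\operatorname{Re}\mu)^2+(\operatorname{Im}\mu)^2-(\operatorname{Im}\lambda)^2=0 .$$
The choice of $\lambda$ forces $\mu\in\{\lambda,\bar\lambda\}$. This is impossible, since the blocks have no common eigenvalue. □

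We obtain the analogue of the Faber–Manteuffel theorem for three-term CKS methods.

**THEOREM 7.** *Let $Z$ be symmetric positive definite, and let the minimal polynomial of $A$ have degree greater than $m$.*

*(a) If $A^TZ=ZA$, then $g=0$, and the iterates are those of the exact generalized cg method with the constant matrix $Z$.*

*(b) If $A^TZ\ne ZA$, then there is a nonzero polynomial $F$ on $\mathbb R^n$ with the following property. Whenever $F(r_0)\ne0$, no three-term CKS method with these $Z$ and $m$ produces the solution of (1.1) in any step.*

*Proof.* (a) The choice $Z_k=Z$ satisfies (2.1), so theorem 2 identifies the iterates. Formula (3.3) for $k=m$ gives $g=0$.

(b) In $Z$-orthonormal coordinates we have $Z=I$, and $A$ is nonsymmetric. By lemma 6, for some $q$ the difference of the two sides of (4.1) is a nonzero rational function of $u$. Let $F$ be its numerator times the Gram determinant of $u,Au,\dots,A^mu$.

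If $F(r_0)\ne0$, then $d>m$, so the starting phase does not terminate. If step $m$ is reached, then $w_{m-1}=r_{m-1}$ and $w_m=r_m$ are nonzero multiples of $y_{m-1}$ and $y_m$ for $u=r_0$. Hence $g^Tq(A)r_0\ne0$ by (3.4), and theorem 5(b) applies. □

In this setting, the updates give termination for a set of $r_0$ of positive measure only when they are unnecessary. The result includes nonsymmetric matrices $I+S$ with $S^T=-S$, $Z=I$ and minimal polynomial of degree greater than $m$. For these, the exact cg method with constant $Z=I$ has a terminating three-term recurrence, and the updates destroy its termination.

## 5. Minimization Properties.

The minimization property [13, theorem 4] assumes that $N_k=Z_kA^{-1}$ is positive real. Although the updates cannot change the iterates, one might hope to choose them so that this assumption holds. We give two obstructions, both valid for every choice of updates. The first concerns the zeros of the residual polynomials.

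**THEOREM 8.** *Let $k\ge m$, and let $\nu$ be the number of indices $j\in\{m,\dots,k\}$ for which $N_j$ is not positive real. Then $p_k$ has at least $k-2(m-1+\nu)$ distinct real zeros.*

*Proof.* Put $u_j=(p_j-p_{j-1})/(\theta_jz)$, a polynomial of degree $j-1$. By (2.2) and lemma 4,
$$p_j=p_{j-1}+\theta_jzu_j\quad(j\ge m),\qquad u_j=u_{j-1}+p_{j-1}/\delta_{j-1}\quad(j>m).$$
Consider the Bezoutian
$$\mathcal B(p,u)=\frac{p(z)u(\zeta)-u(z)p(\zeta)}{z-\zeta},$$
which is bilinear and alternating in $p,u$. The two recurrences give
$$\mathcal B(p_k,u_k)=\mathcal B(p_{m-1},u_m)+\sum_{j=m}^k\theta_j\,u_j(z)u_j(\zeta).$$
The first term on the right has degree at most $m-2$ in each variable, and it vanishes for $m=1$. In the basis $1,\dots,z^{m-2},u_m,\dots,u_k$, the coefficient matrix is therefore block diagonal. It consists of one block of order $m-1$ and the entries $\theta_m,\dots,\theta_k$.

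By (3.2), $\theta_j<0$ whenever $N_j$ is positive real. Thus the negative eigenvalues outnumber the positive ones by at least $k-2(m-1+\nu)$.

By Hermite's theorem [2, chapter 9], the signature of $\mathcal B(p,u)$ for real polynomials with $\deg u<\deg p$ is the Cauchy index of $u/p$ on the real line. Its modulus is at most the number of distinct real zeros of $p$. □

Suppose that the method terminates with $d=n$. Then $p_n$ is a multiple of the characteristic polynomial of $A$. If $A$ has $s$ pairs of nonreal eigenvalues, positivity must fail in at least $s-m+1$ steps.

For $m=1$ and $\nu=0$ all zeros of $p_k$ are real, whether or not the method terminates. Since $|1-\lambda/t|\ge|\operatorname{Im}\lambda|/|\lambda|$ for real $t\neq0$, every eigenvalue $\lambda$ with unit left eigenvector $\ell$ then gives
$$\|r_k\|\ge\big(|\operatorname{Im}\lambda|/|\lambda|\big)^k\,|\ell^Tr_0| .$$

The second obstruction also applies to real spectra. Let $\tau_k$ be the residual norm of GMRES [12] at step $k$. If $N_k$ is positive real, let $\mu_k$ be the least eigenvalue of its symmetric part and put $\kappa_k=\|N_k\|/\mu_k$. Otherwise put $\kappa_k=\infty$.

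For every polynomial $p$ of degree at most $k$ with $p(0)=1$, theorem 2 gives $r_k^TN_k(r_k-p(A)r_0)=0$. For finite $\kappa_k$, the minimization property thus takes the Euclidean form
$$\|r_k\|\le\kappa_k\tau_k. \tag{5.1}$$

**THEOREM 9.** *Let $\lambda$ be a simple eigenvalue of $A$, with unit eigenvector $v$ and spectral projector $E$, and suppose that $g^TEr_0\ne0$. Let $\varepsilon_j$ be the distance of $v$ from the complex span of $\mathcal K_j$, and put $C=2\|A\|\,\|E\|/|g^TEr_0|$. Then for $m\le k<l$,*
$$\max_{k<j\le l}\kappa_j\ \ge\ \frac12\min\left\{\Big(C\sum_{j=k}^{l-1}\varepsilon_j\Big)^{-1},\ \frac{\tau_k}{\tau_l}\right\}, \tag{5.2}$$
*where division by zero gives $\infty$.*

*Proof.* Let $\kappa$ be the maximum, which we may assume to be finite. For $k<j\le l$ put $\Delta=r_j-r_{j-1}$. Since $E$ is a polynomial in $A$, (3.4) gives
$$\theta_j\,g^TEr_0=w_{j-1}^TE\Delta-(w_j-w_{j-1})^TEr_{j-1}.$$
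The vectors $w_{j-1}=Z_j^Tr_{j-1}$ and $w_j-w_{j-1}=Z_j^T\Delta$ are orthogonal to $\mathcal K_{j-1}$, and the range of $E$ is spanned by $v$. The right-hand side is therefore bounded in modulus by
$$2\varepsilon_{j-1}\|E\|\,\|Z_j\|\,\|r_{j-1}\|\,\|\Delta\|.$$
By (3.2), $|\theta_j|\ge\mu_j\|\Delta\|^2$. Using $\|Z_j\|\le\|N_j\|\,\|A\|$ we get
$$\|r_j-r_{j-1}\|\le C\kappa\,\varepsilon_{j-1}\|r_{j-1}\| .$$
If $C\kappa\sum_{j=k}^{l-1}\varepsilon_j>\frac12$, then (5.2) holds. Otherwise $\|r_l\|\ge\frac12\|r_k\|\ge\frac12\tau_k$, and (5.1) gives $\kappa\tau_l\ge\frac12\tau_k$. □

For example, suppose that $\varepsilon_j\le c\rho^j$ and $\tau_{j+1}\le\rho\tau_j$ with $\rho<1$. Taking $l=2k$ gives
$$\max_{k<j\le 2k}\kappa_j\ge\tfrac12\min\Big\{1,\frac{1-\rho}{Cc}\Big\}\rho^{-k}.$$
So the norms degenerate exponentially. The mechanism recalls Paige's analysis of the Lanczos process [11], in which convergence of an eigenvector amplifies rounding errors. Here the perturbation is $g$, and it is present in exact arithmetic.

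## 6. A Model Problem.

Formula (3.6) suggests that an outlying eigenvalue can cause divergence. We prove this for the parameters $Z=I$, $m=2$ of [13].

Let $n\ge4$, and let $T$ be the symmetric tridiagonal matrix with diagonal $(16,3,\dots,3)$ and off-diagonal entries 1. With the coordinate vectors $e_j$, put
$$A=T+\epsilon\,e_2e_3^T,\qquad r_0=e_1,\qquad 0<\epsilon\le\tfrac12 .$$
The spectrum of $T$ lies in $[1,17]$. Hence $A$ is positive real, with condition number less than 24.

**THEOREM 10.** *The three-term CKS method with $Z=I$ and $m=2$ can be carried out through step $n-1$. For every choice of updates,*
$$\|r_k\|\ge10^{-6}\,\epsilon\,2^k\qquad(1\le k<n).$$
*The residual norms of BCG with shadow vector $e_1$ are at most $10\,(2/3)^k$.*

*Proof.* Here $\mathcal K_k=\operatorname{span}(e_1,\dots,e_k)$. Let $\omega_k$ be the cg residuals for $T$ and $e_1$. For $k<n$, $\omega_k$ is a nonzero multiple of $e_{k+1}$.

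The matrices $A$ and $T$ agree on $\mathcal K_2$, so $w_k=r_k=\omega_k$ for $k=1,2$. For $k\ge3$ we have $A^T\omega_{k-1}=T\omega_{k-1}$. By induction and (2.4), $w_k=\omega_k$, and $p_k$ is the cg polynomial of $T$. No denominator vanishes, because $T$ is positive definite and $e_{k+1}^Tr_k\ne0$. Conditions (2.1) are solvable for $k<n$, because $r_{k-2},r_{k-1},Ar_{k-1}$ are linearly independent.

Let $\lambda_1\in[16,17]$ be the largest eigenvalue of $T$, with positive unit eigenvector $u$. The zeros of $p_k$ are the eigenvalues of the leading $k\times k$ block of $T$. By interlacing, one of them lies in $(0,\lambda_1]$ and the others lie in $(0,5]$.

The equations $u_{j-1}=(\lambda_1-3)u_j-u_{j+1}$, with $u_{n+1}=0$, give $12u_j\le u_{j-1}\le14u_j$ by backward induction. Hence $u_1^2\ge0.99$ and $2u_2u_3\ge7\cdot10^{-4}$.

We have $A=DT_\epsilon D^{-1}$. Here $T_\epsilon$ is $T$ with the entries $(2,3)$ and $(3,2)$ replaced by $\sqrt{1+\epsilon}$, and $D=\operatorname{diag}(1,1,s,\dots,s)$ with $s=(1+\epsilon)^{-1/2}$. The largest eigenvalue $\lambda$ of $A$ therefore satisfies
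$$\lambda\ge u^TT_\epsilon u=\lambda_1+2u_2u_3(\sqrt{1+\epsilon}-1)\ge\lambda_1+2.8\cdot10^{-4}\epsilon .$$
Consequently
$$|p_k(\lambda)|\ge\Big(\frac\lambda{\lambda_1}-1\Big)\Big(\frac\lambda5-1\Big)^{k-1}\ge10^{-5}\epsilon\,2^{k-1}.$$
The positive unit left eigenvector $\ell$ of $A$ for $\lambda$ satisfies $2\ell_{j-1}\ge13\ell_j-\ell_{j+1}$, with $\ell_{n+1}=0$. So $\ell_{j-1}\ge6\ell_j$ and $\ell_1>0.9$. The lower bound follows from $\|r_k\|\ge|\ell^Tr_k|=\ell_1|p_k(\lambda)|$.

Finally, $K_k(A^T,e_1)=\mathcal K_k$, so the BCG residuals are $D$ times the cg residuals for $T_\epsilon$. By Gershgorin's theorem, $T_\epsilon$ is positive definite with condition number less than 25. The Chebyshev bound for cg and $\|D\|=1$ give the last assertion. □

## 7. Outlook.

The CKS coefficients do contain the solution. Suppose that step $d$ is reached, write $p_d(z)=1+zq(z)$, and put $y=q(\tilde A)r_0$. Theorem 5(b) gives $Ay=-(1-g^Ty)r_0$. Since $y\ne0$, the scalar factor is nonzero, and
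$$x=x_0+\frac{y}{1-g^Ty}.$$
The vector $y$ obeys a three-term recurrence with $\tilde A$ after the starting phase, and $g$ is known at step $m$. Termination can thus be restored, barring breakdown, by applying the polynomials to $\tilde A$ instead of $A$. The convergence of this variant before step $d$ remains to be studied.

Our theorems concern the CKS sequence between restarts. They do not bound the smoothed and restarted algorithm of [13], and they do not cover the variable preconditioning proposed in its outlook.

## 8. Conclusion.

A three-term CKS method is determined by its start, whatever updates follow. The start fixes a vector $g$, and the recurrence annihilates the initial residual for $A-r_0g^T$ if it runs to the end. For a positive definite start, it solves the original system for almost no initial residual, unless the classical condition (1.2) holds or the minimal polynomial has degree at most $m$. The local conditions (2.1) therefore do not avoid the Faber–Manteuffel restriction, which reappears as a loss of termination.
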